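\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\let\labelindent\relax
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\barf}{\overline{f}}
\newcommand{\barg}{\overline{g}}
\newcommand{\barH}{\overline{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\afrak}{\mathfrak{a}}
\allowdisplaybreaks

\title{Sharp Rates and a Decoupling Criterion for Two-Time-Scale Stochastic Approximation with Arbitrary Norm Contractions and Markovian Noise}
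\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-time-scale Stochastic Approximation (SA) solves two coupled fixed point equations using a fast stepsize $\alpha_n\asymp n^{-\afrak}$ and a slow stepsize $\beta_n\asymp 1/n$. For arbitrary norm contractions and Markovian noise, Chandak, Haque and Bambos bounded the mean square error by $\OO(\alpha_n+\beta_n^2/\alpha_n^2)$, which is at best $\OO(n^{-2/3})$. In the same model we prove the sharp bound $\OO(\alpha_n)$ for all $\afrak\in(0,1]$, with versions for all moments and uniformly in time. We then determine when the slow iterate converges faster. For weakly coupled maps and $\afrak\in[1/2,1)$, its mean square error is $\OO(1/n)$ under every admissible martingale noise \emph{if and only if}, with the slow variable held at the solution, the slow drift is a linear function of the fast drift up to an error $\OO(\|x-x^*\|^{1/\afrak})$. Necessity is proved by building a bounded noise under which the fast iterate imitates a prescribed finite Markov chain. One consequence is a converse to the local linearity condition for Polyak averaging. We also give a single scalar problem on which no deterministic stepsizes with $\beta_n/\alpha_n\to0$ and $\alpha_n\le1$ attain $\OO(1/n)$.
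\end{abstract}

\section{Introduction}
Stochastic Approximation (SA) computes a fixed point from noisy evaluations of a map. In reinforcement learning (RL) and optimization there are often two such problems, each depending on the solution of the other. They are solved together by the iterations
\begin{equation}\label{iter}
\begin{aligned}
x_{n+1}&=x_n+\alpha_n\big(f(x_n,y_n,Z_n)-x_n+M_{n+1}\big),\\
y_{n+1}&=y_n+\beta_n\big(g(x_n,y_n,Z_n)-y_n+M'_{n+1}\big).
\end{aligned}
\end{equation}
The fast iterate is $x_n\in\RR^{d_1}$ and the slow iterate is $y_n\in\RR^{d_2}$. The noise comes from a Markov chain $\{Z_n\}$ and from martingale differences $M_{n+1},M'_{n+1}$. The target is the joint fixed point $(x^*,y^*)$ of the stationary averages $\barf$ and $\barg$.

Chandak, Haque and Bambos \cite{CHB} studied \eqref{iter} for maps that contract in arbitrary norms, as RL requires. Their main theorem gives a mean square error of $\OO(\alpha_n+\beta_n^2/\alpha_n^2)$. They closed with three questions. Can $\OO(1/n)$ be reached with noise in both time-scales? Do concentration bounds hold? Can $\OO(1/n)$ be reached when $\beta_n/\alpha_n\to0$?

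We answer all three, and our main concern is the last. The fast iterate generally fluctuates at the scale $\sqrt{\alpha_n}$, so the issue is whether the slow iterate \emph{decouples} from it. Existing results give smoothness conditions under which it does, and particular examples in which it does not \cite{Han,Sarkar}. They do not say what a given pair $(\barf,\barg)$ must satisfy in order to decouple. We prove a necessary condition that applies to every pair in the model of \cite{CHB}. We show that it is also sufficient for a class containing all the applications in \cite{CHB}.

The paper establishes the following.
\begin{enumerate}
\item Both iterates have mean square error $\OO(\alpha_n)$ for every $\afrak\in(0,1]$. This is sharp, and it is $\OO(1/n)$ at $\afrak=1$. We also bound all moments, give an all-time concentration bound without projections, and obtain an almost sure rate which is $\OO(\sqrt{\log\log n/n})$ at $\afrak=1$ (Theorem~\ref{thm:main}).
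\item We give a necessary condition and a sufficient condition for the slow iterate to have mean square error $\OO(\alpha_n^{1+\rho})$ under every admissible noise. They are equivalent for weakly coupled maps. This characterizes the rate $\OO(1/n)$ under separated time-scales (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:iff}).
\item On one fixed scalar problem, $\OO(1/n)$ fails for all separated deterministic stepsizes, including those that are neither polynomial nor monotone (Proposition~\ref{prop:lower}).
\item For $\afrak\in[1/2,1)$, Polyak averaging attains $\OO(1/n)$ under every admissible noise exactly when the mean map has a first order expansion at $x^*$ with remainder $\OO(\|x-x^*\|^{1/\afrak})$ (Corollary~\ref{cor:polyak}).
\end{enumerate}

\subsection{Related Work}
The rate $\OO(n^{-2/3})$ for non-linear two-time-scale SA is due to Doan \cite{Doan}. Chandak \cite{Chandak1k} improved it to $\OO(\alpha_n)$, $\afrak\in(1/2,1]$, for Euclidean contractions and martingale noise with a conditional variance bound. He used an averaged noise sequence, which appears earlier in \cite{Bravo}, and noted that the method should extend to arbitrary norms and Markovian noise. The mean square case of Theorem~\ref{thm:main} confirms this. In \cite{ChandakUnified} he showed, for one time-scale, that noise averaging makes Moreau envelopes unnecessary and that multiplicative noise can be handled by induction and truncation. Our proof of Theorem~\ref{thm:main} builds on both papers.

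Decoupling is classical for linear maps \cite{Konda} and, asymptotically, for smooth maps \cite{Polyak,Mokkadem}. Han, Li and Zhang \cite{Han} proved finite-time decoupling under nested local linearity, and gave an example in which it fails without that assumption. The closest work to Theorem~\ref{thm:criterion} is by Sarkar and Aggarwal \cite{Sarkar}. They prove the bound $\OO(n^{-1}+n^{-\afrak(1+\rho)})$ for a Euclidean normal form with a linear fast recursion, martingale noise and a remainder of order $1+\rho$. They match it on a scalar example. They also transfer it to non-linear iterations, given localized moment bounds and a twice differentiable fast equilibrium map. Our sufficient condition yields the same exponent for \eqref{iter} itself, without localization or differentiability. Our necessary condition concerns each given pair of maps, and we know of no earlier result of that type. For one time-scale and constant stepsizes, the bias caused by non-differentiability is studied in \cite{ZhangXie}.

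Concentration under multiplicative noise is treated for one time-scale in \cite{CMZ,Agrawal,ChandakUnified}. Singh, Borkar and Moulines \cite{Singh} consider projected two-time-scale SA with bounded fast iterates. They allow a controlled chain, which we do not, and reach the almost sure rate $\OO(n^{-1/2}\log n)$ with logarithmically separated stepsizes. Liu, Xie and Zhang \cite{Liu} ask, for one time-scale, for the iterated logarithm rate and for almost sure rates when $\afrak\le1/2$. Theorem~\ref{thm:main}(c) provides both under the present assumptions.

\subsection{Notation}
Arbitrary norms on $\RR^{d_1}$ and $\RR^{d_2}$ are fixed throughout. Both, and the induced operator norms, are written $\|\cdot\|$. For $w=(x,y)$ we set $\|w\|=\|x\|+\|y\|$, and $[w]_x,[w]_y$ denote the two blocks of $w$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms carry subscripts. For a random vector, $\|X\|_{L^p}=(\EE\|X\|^p)^{1/p}$. The letter $C$ denotes a constant that may change between lines.

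\section{Problem Formulation and Main Result}\label{sec:main}
The first five assumptions describe the model of \cite{CHB}. All processes are adapted to a filtration $\{\FF_n\}$. We take $(x_0,y_0)$ to be deterministic; a random initial point is handled by conditioning.

\begin{assumption}\label{as:markov}
The chain $\{Z_n\}$ has a finite state space, and $\PP(Z_{n+1}=j\mid\FF_n)=P(Z_n,j)$ for an irreducible stochastic matrix $P$.
\end{assumption}
Let $\pi$ be its stationary law. Put $H=(f,g)$ and $\barH(w)=(\barf(w),\barg(w))=\sum_i\pi(i)H(w,i)$.

\begin{assumption}\label{as:f}
For some $\lambda\in[0,1)$ and all $x_1,x_2,y$, we have $\|\barf(x_1,y)-\barf(x_2,y)\|\le\lambda\|x_1-x_2\|$.
\end{assumption}
Write $x^*(y)$ for the fixed point of $\barf(\cdot,y)$.

\begin{assumption}\label{as:g}
For some $\mu\in[0,1)$ and all $y_1,y_2$, we have $\|\barg(x^*(y_1),y_1)-\barg(x^*(y_2),y_2)\|\le\mu\|y_1-y_2\|$.
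\end{assumption}
Write $y^*$ for the fixed point of this map. Set $x^*=x^*(y^*)$, $w^*=(x^*,y^*)$ and $w_n=(x_n,y_n)$.

\begin{assumption}\label{as:noise}
We have $\EE[(M_{n+1},M'_{n+1})\mid\FF_n]=0$ and $\|M_{n+1}\|+\|M'_{n+1}\|\le K(1+\|w_n\|)$ for a constant $K$.
\end{assumption}

\begin{assumption}\label{as:lip}
For each $i$, the maps $f(\cdot,i)$ and $g(\cdot,i)$ are $L$-Lipschitz in $w$, where $L\ge1$. Enlarging $K$ if needed, $\|H(w,i)\|\le K(1+\|w\|)$.
\end{assumption}

\begin{assumption}\label{as:step}
The stepsizes are $\alpha_n=\alpha_0(n+1)^{-\afrak}$ and $\beta_n=\beta_0(n+1)^{-1}$, with $\afrak\in(0,1]$, $\alpha_0>0$ and $2(1-\mu)\beta_0>\afrak$. If $\afrak=1$, we also require
\[
\frac{\beta_0}{\alpha_0}\le\frac{(1-\lambda)^2}{24L^2}\Big(1-\mu-\frac1{2\beta_0}\Big).
\]
\end{assumption}

The dimension enters through a single number $\kappa$. Fix a finite set $\Lambda$ of linear functionals such that $\max_{\phi\in\Lambda}|\phi(w)|\le\|w\|\le2\max_{\phi\in\Lambda}|\phi(w)|$ for all $w$, and let $\kappa=\max\{2,\log|\Lambda|\}$. A $1/2$-net of the dual sphere gives $|\Lambda|\le5^{d_1+d_2}$. For weighted max-norms one can take $|\Lambda|=2d_1d_2$. Finally, define
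\[
e_n=\|x_n-x^*\|+\|y_n-y^*\|,\qquad t_n=\sum_{k<n}\alpha_k .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:markov}--\ref{as:step} hold, and put $s=\frac12\big(\frac\afrak2+(1-\mu)\beta_0\big)>\frac\afrak2$. There are constants $C_1,C_2$, independent of $w_0$, such that the following hold with $\Psi(\ell)=\exp(C_2\ell^{(1-\afrak)/\afrak})$ if $\afrak<1$ and $\Psi(\ell)=\ell^{C_2}$ if $\afrak=1$.
\begin{enumerate}[label=(\alph*)]
\item For all $p\ge\kappa$ and $n\ge0$,
\[
\|e_n\|_{L^p}\le C_1\sqrt{p\,\alpha_n}+\frac{(1+e_0)\Psi(p)}{(n+1)^s}.
\]
In particular, $\EE\big[\|x_n-x^*\|^2+\|y_n-y^*\|^2\big]=\OO(\alpha_n)$.
\item Let $\delta\in(0,1)$ and $\ell=\kappa+\log(1/\delta)$. With probability at least $1-\delta$, for all $n\ge0$ simultaneously,
\[
e_n\le C_1\sqrt{\alpha_n\big(\ell+\log(2+t_n)\big)}+\frac{(1+e_0)\Psi(\ell)}{(n+1)^s}.
\]
\item Almost surely, $\limsup_{n}e_n/\sqrt{\alpha_n\log t_n}\le C_1$.
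\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} contains the proof and the value of $C_1$. In (b), the leading term is sub-Gaussian and the stepsizes do not depend on $\delta$. Multiplicative noise is known to force a heavier tail \cite{CMZ}. Here that tail appears only in a term which is $o(\sqrt{\alpha_n})$.

\subsection{Optimal Rate and Step Size Choice}
The best choice is $\afrak=1$. It gives a mean square error of $\OO(1/n)$, and $e_n=\OO(\sqrt{\log\log n/n})$ almost surely.

The order $\alpha_n$ cannot be improved for either iterate. Consider the scalar problem
\begin{equation}\label{example}
f=0,\qquad g(x,y)=|x|,\qquad x_0=y_0=0,\qquad M_n,M'_n\text{ independent uniform signs},
\end{equation}
which is of the type used in \cite{Han,Sarkar}. Here $(\EE|x_n|)^2\asymp\EE x_n^2\asymp\alpha_n$. The recursion $\EE y_{n+1}=(1-\beta_n)\EE y_n+\beta_n\EE|x_n|$ then gives $\EE y_n\asymp\sqrt{\alpha_n}$. The threshold for $\beta_0$ cannot be lowered either: with $g(x,y)=\mu y$ and the same noise, the variance of $y_n$ is at least of order $n^{-2(1-\mu)\beta_0}$.

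One might hope to reach $\OO(1/n)$ by separating the time-scales very slowly or irregularly. The next result, proved in Appendix~\ref{app:lower}, rules this out.

\begin{proposition}\label{prop:lower}
In problem \eqref{example}, let $\alpha_n,\beta_n$ be any positive deterministic sequences with $\beta_n/\alpha_n\to0$ and $\alpha_n\le1$ for large $n$. Then $\limsup_n n\,\EE|y_n-y^*|^2=\infty$.
\end{proposition}

\section{A Criterion for Decoupling}\label{sec:criterion}
We now ask which problems allow the slow iterate to do better than $\OO(\alpha_n)$. Fix $f$, $g$, $P$, $w_0$ and the stepsizes. An \emph{admissible noise} is a choice of filtration and of $(M_n,M'_n)$ for which Assumptions \ref{as:markov} and \ref{as:noise} hold with some $K$. For a $d_2\times d_1$ matrix $S$, define
\[
h_S(x,y)=\barg(x,y)+S\big(\barf(x,y)-x\big).
\]
The added term is a linear function of the fast drift, and it vanishes when $x=x^*(y)$.

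\begin{definition}\label{def:weak}
The maps are \emph{weakly coupled} if, as $(x,y)\to w^*$,
\[
\barH(x,y)-\barH(x,y^*)-\barH(x^*,y)+\barH(x^*,y^*)=o(\|y-y^*\|).
\]
\end{definition}
This holds whenever $\barH$ is the sum of a function of $x$ and a function of $y$, even if neither is differentiable. All three applications in \cite{CHB} have this form. It also holds if $\partial_y\barH$ exists near $w^*$ and is continuous at $w^*$. It places no limit on the size of the effect of either iterate on the other.

\begin{theorem}\label{thm:criterion}
Let Assumptions \ref{as:markov}--\ref{as:step} hold. Let $\rho\in(0,1]$ satisfy $\afrak(1+\rho)\le1$ and $2(1-\mu)\beta_0>\afrak(1+\rho)$. Consider three statements.
\begin{enumerate}[label=(\roman*)]
\item For some $S$, $\ \|h_S(x,y)-y^*\|\le(\mu+o(1))\|y-y^*\|+\OO(\|w-w^*\|^{1+\rho})$ as $w=(x,y)\to w^*$.
\item For every admissible noise, $\EE\|y_n-y^*\|^2=\OO(\alpha_n^{1+\rho})$. The constant may depend on the noise.
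\item For some $S$, $\ \|h_S(x,y^*)-y^*\|=\OO(\|x-x^*\|^{1+\rho})$ as $x\to x^*$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If the maps are weakly coupled, the three statements are equivalent. With or without weak coupling, (i) holds if $\barH$ agrees with an affine map up to $\OO(\|w-w^*\|^{1+\rho})$ as $w\to w^*$.
\end{theorem}
The proof is in Appendix~\ref{app:criterion}. Taking $\rho=1/\afrak-1$ gives the following.

\begin{corollary}\label{cor:iff}
Let Assumptions \ref{as:markov}--\ref{as:step} hold with $\afrak\in[1/2,1)$ and $2(1-\mu)\beta_0>1$, and let the maps be weakly coupled. Then $\EE\|y_n-y^*\|^2=\OO(1/n)$ for every admissible noise if and only if there is a matrix $S$ with
\[
\barg(x,y^*)-y^*+S\big(\barf(x,y^*)-x\big)=\OO\big(\|x-x^*\|^{1/\afrak}\big)\qquad\text{as }x\to x^*.
\]
\end{corollary}

\begin{remark}
The quantifier over the noise matters, because a symmetry of one particular noise can cancel a non-linear term. When (iii) fails, the noise we construct is adapted but not i.i.d. If $f$ and $g$ do not depend on $Z_n$, this noise is uniformly bounded and has $M'_n=0$.
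\end{remark}

\begin{remark}
Without weak coupling, (iii) need not imply (ii). Take $f=0$, $g(x,y)=2\min\{|x|,|y|\}$, $y_0=1$ and $\beta_0=3/4$. Let $M_n$ be independent uniform signs and $M'_n=0$. Then $\mu=0$, and (iii) holds with $S=0$. The ratio $y_{n+1}/y_n$ equals $1+\beta_n$ if $y_n\le|x_n|$, and it is always at least $1-\beta_n$. By Lindeberg's theorem, $x_n/\sqrt{\alpha_n}$ converges in law to $N(0,1/2)$. So $\EE y_n^2=o(\alpha_n)$ would give $\PP(y_n\le|x_n|)\to1$ and hence $\EE\log y_n\to\infty$, contradicting Jensen's inequality.
\end{remark}

\section{Proof Outline for Theorems \ref{thm:main} and \ref{thm:criterion}}\label{sec:outline}
This section states the lemmas behind the two theorems; the appendices prove them. In this section and in the appendices, we translate coordinates so that $w^*=0$.

\subsection{Poisson Equation and Averaged Noise}
The total noise at time $n$ is $\xi_n=H(w_n,Z_n)-\barH(w_n)+(M_{n+1},M'_{n+1})$. As in \cite{CHB}, we split it with the Poisson equation. Let $V(w,\cdot)$ be the solution of $V-PV=H-\barH$ with $\pi$-mean zero, where $P$ acts on the second argument. Define $V_n=V(w_n,Z_n)$, $\Delta_n=V_{n+1}-V(w_n,Z_{n+1})$ and
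\begin{equation}\label{D}
D_{n+1}=(M_{n+1},M'_{n+1})+V(w_n,Z_{n+1})-PV(w_n,Z_n).
\end{equation}

\begin{lemma}\label{lem:poisson}
We have $\xi_n=D_{n+1}+V_n-V_{n+1}+\Delta_n$ and $\EE[D_{n+1}\mid\FF_n]=0$. There is a constant $\sigma\ge1$, independent of $w_0$, such that for all $n$,
\[
\|D_{n+1}\|,\ \|V_n\|,\ \|V_{n+1}\|\le\sigma(1+e_n),\qquad
\|w_{n+1}-w_n\|,\ \|\Delta_n\|\le\sigma\alpha_n(1+e_n).
\]
In particular, $1+e_n\le(1+e_0)\exp(\sigma t_n)$.
\end{lemma}

Let $s$ be as in Theorem~\ref{thm:main}. When $\afrak<1$, Lemmas \ref{lem:noise} and \ref{lem:compare} below also hold for any other $s\in(\afrak/2,(1-\mu)\beta_0)$. Put $\mu'=1-\mu-s/\beta_0\in(0,1)$ and $L_1=L/(1-\lambda)$. By Assumption~\ref{as:step}, there is $N_0$ such that
\begin{equation}\label{N0}
\alpha_n\le\frac18\quad\text{and}\quad\beta_n\le\frac{\mu'}{12L_1^2}\,\alpha_n\qquad\text{for all }n\ge N_0.
\end{equation}
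Call a positive deterministic sequence $r_n$ an \emph{envelope} if $(n+1)^sr_n$ is non-decreasing. Constants and $\sqrt{\alpha_n}$ are envelopes, and so are sums of envelopes.

Fix $N\ge N_0$. For $\eta\in\{\alpha,\beta\}$, start from $U^\eta_N=A^\eta_N=0$ and define
\[
U^\eta_{n+1}=(1-4\eta_n)U^\eta_n+\eta_n\xi_n,\qquad
A^\eta_{n+1}=(1-4\eta_n)A^\eta_n+\eta_nD_{n+1},\qquad
B^\eta_n=U^\eta_n-A^\eta_n .
\]
Thus $A^\eta_n=\sum_{k=N}^{n-1}c^\eta_{k,n}D_{k+1}$, where $c^\eta_{k,n}=\eta_k\prod_{j=k+1}^{n-1}(1-4\eta_j)$. The factor $4$ makes these averages forget faster than a product of three envelopes can decay.

In the next two lemmas, $|X|$ may be read either as $\|X\|$ on a fixed sample path or as $\|X\|_{L^p}$.

\begin{lemma}\label{lem:noise}
Let $b$ and $q$ be envelopes with $q_k^2\ge\eta_k$ for $k\ge N$, and let $n\ge N$.
\begin{enumerate}[label=(\alph*)]
\item We have $\sum_{k=N}^{n-1}(c^\eta_{k,n}b_k)^2\le q_n^2b_n^2$.
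\item If $1+|e_k|\le b_k$ for $N\le k<n$, then $|B^\eta_n|\le c_0\sigma\alpha_nb_n$, where $c_0=7+1/\beta_0$.
\item If $p\ge\kappa$ and $1+\|e_k\|_{L^p}\le b_k$ for $N\le k<n$, then $\|A^\eta_n\|_{L^p}\le6\sigma\sqrt p\,q_nb_n$.
\end{enumerate}
\end{lemma}

The error is controlled in turn by $\varepsilon_n=\|U^\alpha_n\|+\|U^\beta_n\|$.

\begin{lemma}\label{lem:compare}
Let $r$ be an envelope with $|e_N|\le r_N$ and $|\varepsilon_k|\le r_k$ for $N\le k\le n$. Then $|e_n|\le\Gamma r_n$, where $\Gamma=33LL_1^2/\mu'$.
\end{lemma}
Theorem~\ref{thm:main} follows by applying these two lemmas alternately. The implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:criterion} uses Lemma~\ref{lem:noise} once more, for the sequence $y_n+(\beta_n/\alpha_n)Sx_n$.

\subsection{Test Chains}
For (ii)$\Rightarrow$(iii), write $G(x)=\barg(x,0)$ and $\Phi(x)=\barf(x,0)-x$, so that $h_S(x,0)=G(x)+S\Phi(x)$. The quantity to be bounded is
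\[
\Omega(r)=\inf_S\ \sup_{\|x\|\le r}\|G(x)+S\Phi(x)\|.
\]
Let $\epsilon=(1-\lambda)/2$. Fix a finite symmetric subset $\Pcal$ of the unit ball of $\RR^{d_1}$ whose convex hull contains the ball of radius $1-\epsilon$. Let $m=|\Pcal|+2$.

\begin{definition}
A \emph{test chain of radius $r$} consists of points $a_1,\dots,a_m$ and a stochastic $m\times m$ matrix $Q$. The points list the elements of $r\Pcal$, followed by $x$ and $-x$ for some $\|x\|\le r$; repetitions are allowed. The matrix satisfies
\[
Q_{ij}\ge\frac{\epsilon}{2m}\ \text{ for all }i,j,\qquad \sum_jQ_{ij}a_j=\barf(a_i,0)\ \text{ for all }i.
\]
The \emph{value} of the chain is $\sum_i\nu_iG(a_i)$, where $\nu$ is the stationary law of $Q$.
\end{definition}
Stationarity gives $\sum_i\nu_i\Phi(a_i)=0$. The value therefore equals $\sum_i\nu_ih_S(a_i,0)$ for every $S$, and its norm is at most $\Omega(r)$. The next lemma gives the reverse inequality up to a constant.

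\begin{lemma}\label{lem:dual}
There is $c_*>0$ such that, for every $r>0$, some test chain of radius $r$ has a value of norm at least $c_*\Omega(r)$.
\end{lemma}

A test chain jumps a distance of order $r$, whereas bounded noise moves the fast iterate by only $\OO(\alpha_n)$ per step. At the radius $r=\sqrt{\alpha_n}$, however, each jump can be replaced by a random walk, and these walks occupy a small fraction of the time. Write $\langle X\rangle_T=T^{-1}\sum_{n=T}^{2T-1}\EE X_n$.

\begin{lemma}\label{lem:simulate}
Let $\afrak<1$. There is a uniformly bounded martingale difference sequence $\widetilde M_n$ such that the iterates
\begin{equation}\label{xtilde}
\tilde x_0=0,\qquad\tilde x_{n+1}=\tilde x_n+\alpha_n\big(\Phi(\tilde x_n)+\widetilde M_{n+1}\big)
\end{equation}
satisfy $\Omega(\sqrt{\alpha_T})\le C\big(\|\langle G(\tilde x)\rangle_T\|+T^{-1/2}\big)$ for all large $T$ that are powers of $4$.
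\end{lemma}
The slow iterate averages $G(\tilde x_n)$ over such windows. A rate for $y_n$ thus bounds $\Omega$ along a geometric sequence of radii, and this yields (iii).

\section{Applications to Reinforcement Learning and Optimization}
For SSP Q-learning, discounted Q-learning and the game below, Assumptions \ref{as:markov}--\ref{as:lip} are verified in \cite[Section V and Appendix III]{CHB}. We work under the same hypotheses: irreducible finite MDPs with a fixed, fully supported sampling policy, and strongly monotone Lipschitz games with full row rank constraints and noise satisfying Assumption~\ref{as:noise}.

\subsection{SSP Q-Learning for Average Cost MDPs}
Here the fast iterate is the table of Q-values, and $y_n$ estimates the optimal average cost $y^*$. Theorem~\ref{thm:main}(b) gives an all-time concentration bound for the unprojected algorithm. The mean maps are affine in $y$, in the Q-values, and in the minima of the Q-values over actions. If every state has a unique optimal action, they are therefore affine near $w^*$. Theorem~\ref{thm:criterion} then gives $\EE|y_n-y^*|^2=\OO(1/n)$ for every $\alpha_0>0$ and $\afrak\in[1/2,1)$, provided $2(1-\mu)\beta_0>1$.

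\subsection{Polyak Averaging}
Suppose that $f$ does not depend on $y$, and let $\bar x_n=n^{-1}\sum_{k<n}x_k$. Polyak and Juditsky \cite{Polyak} analyze $\bar x_n$ by assuming that the mean map is linear near $x^*$ up to a power remainder. The next corollary shows that such an assumption is necessary and identifies the exact power.

\begin{corollary}\label{cor:polyak}
Let $f$ and $\{Z_n\}$ satisfy Assumptions \ref{as:markov}, \ref{as:f} and \ref{as:lip}. Let $\alpha_n=\alpha_0(n+1)^{-\afrak}$ with any $\alpha_0>0$ and $\afrak\in[1/2,1)$. Then $\EE\|\bar x_n-x^*\|^2=\OO(1/n)$ for every admissible noise if and only if, for some matrix $A$,
\[
\barf(x)=x^*+A(x-x^*)+\OO\big(\|x-x^*\|^{1/\afrak}\big)\qquad\text{as }x\to x^*.
\]
\end{corollary}
The proof is in Appendix~\ref{app:lower}. The corollary covers plain averaging with Markovian noise and with stepsizes free of system parameters, which is the case raised in \cite[Remark 1]{CHB}. Discounted Q-learning with unique optimal actions satisfies the condition. Finer distributional results for that algorithm are given in \cite{Rubtsov}.

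\subsection{Learning Generalized Nash Equilibria}
For a game with gradient operator $F$ and constraints $Ax=b$, the maps are $f=x+\alpha'(F(x)-A^Ty)$ and $g=y+\beta'(Ax-b)$, with small constants $\alpha',\beta'>0$. Theorem~\ref{thm:main} with $\afrak=1$ gives $\EE[\|x_n-x^*\|_2^2+\|Ax_n-b\|_2^2]=\OO(1/n)$, in place of the rate $\OO(n^{-2/3})$ in \cite{CHB}. The maps are weakly coupled. With the stepsizes of Corollary~\ref{cor:iff}, the multiplier $y_n$ therefore has mean square error $\OO(1/n)$ for every admissible noise exactly when $A(x-x^*)=S(F(x)-F(x^*))+\OO(\|x-x^*\|^{1/\afrak})$ for some matrix $S$.

\section{Conclusion}
For arbitrary norm contractions with Markovian noise, the worst-case mean square error of two-time-scale SA has order $\alpha_n$. For weakly coupled maps, the slow iterate improves on this by a power, under all admissible noises, exactly when the slow drift is close to a linear function of the fast drift. Two questions remain. For general maps, an exact criterion must lie between statements (i) and (iii) of Theorem~\ref{thm:criterion}. It would also be useful to allow the kernel of $\{Z_n\}$ to depend on the iterates.

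\appendices

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
Since $(1+u)^{-s}\ge1-su$ for $u\ge0$ and $s<\beta_0$, every envelope satisfies
\begin{equation}\label{env}
r_{k+1}\ge\Big(1-\frac{s}{k+1}\Big)r_k\ge(1-\eta_k)r_k\qquad\text{for }k\ge N_0,\ \eta\in\{\alpha,\beta\}.
\end{equation}

\subsection{Proof for Lemma \ref{lem:poisson}}
By irreducibility, $I-P$ is invertible on functions of $\pi$-mean zero. Hence $V(w,i)$ is a linear combination of the vectors $H(w,j)$, with coefficients depending only on $P$. It is therefore Lipschitz in $w$ and grows at most linearly. The decomposition of $\xi_n$ is the Poisson equation, and the martingale property follows from Assumptions \ref{as:markov} and \ref{as:noise}.

Since $\beta_n\le(\beta_0/\alpha_0)\alpha_n$, the growth bounds give $\|w_{n+1}-w_n\|\le C\alpha_n(1+e_n)$. In particular $1+e_{n+1}\le C(1+e_n)$. The other four bounds now follow from the properties of $V$. Iterating $1+e_{n+1}\le(1+\sigma\alpha_n)(1+e_n)$ gives the last claim.\qed

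\subsection{Proof for Lemma \ref{lem:noise}}
(a) Call the sum $\Sigma_n$. Then $\Sigma_N=0$ and $\Sigma_{k+1}=(1-4\eta_k)^2\Sigma_k+\eta_k^2b_k^2$. If $\Sigma_k\le q_k^2b_k^2$, then $\eta_k\le1/8$ and \eqref{env} give
\[
\Sigma_{k+1}\le\big((1-4\eta_k)^2+\eta_k\big)q_k^2b_k^2\le(1-4\eta_k)q_k^2b_k^2\le q_{k+1}^2b_{k+1}^2 .
\]

(b) We may assume $n>N$. Let $Y_k=B^\eta_k+\eta_kV_k$. By Lemma~\ref{lem:poisson},
\[
Y_{k+1}=(1-4\eta_k)Y_k+4\eta_k^2V_k+\eta_k\Delta_k-(\eta_k-\eta_{k+1})V_{k+1}.
\]
We have $\eta_k\le\alpha_k$ and $0\le\eta_k-\eta_{k+1}\le\eta_k/(k+1)\le\eta_k\alpha_k/\beta_0$. With $c=5+1/\beta_0$, it follows that
\[
|Y_{k+1}|\le(1-4\eta_k)|Y_k|+c\sigma\eta_k\alpha_kb_k\qquad(N\le k<n).
\]
Also $|Y_N|\le\sigma\alpha_Nb_N$, and $\alpha_{k+1}b_{k+1}\ge(1-3\eta_k)\alpha_kb_k$ by \eqref{env}. Induction gives $|Y_n|\le c\sigma\alpha_nb_n$. It remains to add $\eta_n|V_n|\le\sigma\alpha_nb_{n-1}\le2\sigma\alpha_nb_n$.

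(c) Rio's inequality \cite{Rio} states that $\|\sum_kX_k\|_{L^p}^2\le(p-1)\sum_k\|X_k\|_{L^p}^2$ for real martingale differences $X_k$ and $p\ge2$. With part (a), it gives $\|\phi(A_n^\eta)\|_{L^p}\le\sigma\sqrt p\,q_nb_n$ for each $\phi\in\Lambda$. Now use $\|A^\eta_n\|^p\le2^p\sum_{\phi}|\phi(A^\eta_n)|^p$ and $|\Lambda|^{1/p}\le3$.\qed

\subsection{Proof for Lemma \ref{lem:compare}}
The map $x^*(\cdot)$ is $L_1$-Lipschitz, because $\|x^*(y)-x^*(y')\|\le\lambda\|x^*(y)-x^*(y')\|+L\|y-y'\|$. Let $\hat x_k=x_k-[U^\alpha_k]_x$ and $\hat y_k=y_k-[U^\beta_k]_y$. The noise cancels in their recursions:
\[
\hat x_{k+1}=\hat x_k+\alpha_k\big(\barf(w_k)-\hat x_k+3[U^\alpha_k]_x\big),\qquad
\hat y_{k+1}=\hat y_k+\beta_k\big(\barg(w_k)-\hat y_k+3[U^\beta_k]_y\big).
\]
Put $u_k=\|\hat x_k-x^*(\hat y_k)\|$ and $v_k=\|\hat y_k\|$. We have $\|w_k-(\hat x_k,\hat y_k)\|\le\varepsilon_k$, $\|\barg(\hat x_k,\hat y_k)\|\le\mu v_k+Lu_k$ and $L+3\le4L$. Hence
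\begin{align*}
v_{k+1}&\le(1-(1-\mu)\beta_k)v_k+L\beta_k(u_k+4\varepsilon_k),\\
u_{k+1}&\le(1-(1-\lambda)\alpha_k)u_k+4L\alpha_k\varepsilon_k+L_1\beta_k\big(2v_k+L(u_k+4\varepsilon_k)\big),
\end{align*}
where the last term bounds $\|x^*(\hat y_{k+1})-x^*(\hat y_k)\|$. All coefficients are non-negative, so the same inequalities hold for the $L^p$ norms.

Let $\Gamma_1=8L_1$ and $\Gamma_2=12LL_1/\mu'$. Then $L(\Gamma_1+4)\le\mu'\Gamma_2$, and \eqref{N0} gives $\Gamma_1\beta_k\le L_1\Gamma_2\beta_k\le L\alpha_k$. We claim that $|u_k|\le\Gamma_1r_k$ and $|v_k|\le\Gamma_2r_k$ for $N\le k\le n$. This holds at $k=N$, since $u_N\le L_1e_N$ and $v_N\le e_N$. If it holds at some $k<n$, then by \eqref{env},
\begin{align*}
|v_{k+1}|&\le\big(1-(1-\mu-\mu')\beta_k\big)\Gamma_2r_k=\Big(1-\frac s{k+1}\Big)\Gamma_2r_k\le\Gamma_2r_{k+1},\\
|u_{k+1}|&\le\big(\Gamma_1-4L\alpha_k+3L_1\Gamma_2\beta_k\big)r_k\le(\Gamma_1-L\alpha_k)r_k\le(1-\beta_k)\Gamma_1r_k\le\Gamma_1r_{k+1}.
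\end{align*}
Finally, $e_n\le u_n+(1+L_1)v_n+\varepsilon_n$ and $\Gamma_1+2L_1\Gamma_2+1\le\Gamma$.\qed

\subsection{Proof for Theorem \ref{thm:main}}
For part (a), set $\ell_n=\ell=p$. For part (b), set $\ell_n=\ell+\log(2+t_n)$. Define
\[
c_1=2\sigma\big(4\exp(8)+c_0\big),\qquad\omega_n=c_1\sqrt{\alpha_n\ell_n},\qquad C_1=2\Gamma c_1 .
\]
Let $N\ge N_0$ be the least index such that $2\Gamma\omega_n\le1$ for all $n\ge N$. Since $\alpha_n\log(2+t_n)\to0$, we have $N+1\le C\ell^{1/\afrak}$. Put
\[
\Theta_n=(1+e_0)\exp(\sigma t_N)\Big(\frac{N+1}{n+1}\Big)^s,\qquad r_n=2\omega_n+\Theta_n,\qquad b_n=2+\Gamma\Theta_n .
\]
Both $r$ and $b$ are envelopes, and $b$ is non-increasing. For $n\ge N$,
\begin{equation}\label{close}
1+\Gamma r_n\le b_n\qquad\text{and}\qquad\omega_nb_n\le r_n .
\end{equation}
The bound on $N$ and $\ell\ge2$ give $\Gamma\exp(\sigma t_N)(N+1)^s\le\Psi(\ell)$ for a suitable $C_2$. So it suffices to prove $|e_n|\le\Gamma r_n$ for all $n$. For $n\le N$, Lemma~\ref{lem:poisson} gives the stronger bound $e_n\le\Theta_n\le r_n$.

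\emph{Part (a).} Suppose that $\|e_k\|_{L^p}\le\Gamma r_k$ for $N\le k<n$. By \eqref{close} and Lemma~\ref{lem:noise} with $q_k=\sqrt{\alpha_k}$, we have $\|\varepsilon_k\|_{L^p}\le\omega_kb_k\le r_k$ for $N\le k\le n$. Lemma~\ref{lem:compare} completes the induction.

\emph{Part (b).} Define $\tilde A^\eta$ like $A^\eta$, but with the increments $\tilde D_{k+1}=D_{k+1}\mathbf 1\{1+e_k\le b_k\}$. These are martingale differences of norm at most $\sigma b_k$. For an integer $j\ge0$, let $I_j=\{n\ge N:j\le t_n<j+1\}$. If $I_j$ is not empty, let $n_j$ be its largest element. For $n\in I_j$,
\[
\sum_{k=N}^{n-1}c^\eta_{k,n_j}\tilde D_{k+1}=\tilde A^\eta_n\prod_{k=n}^{n_j-1}(1-4\eta_k).
\]
The left side is a martingale in $n$. The product is at least $\exp(-8)$, since $1-u\ge\exp(-2u)$ on $[0,1/2]$.

Let $\zeta_j=\ell+\log4+2\log(j+2)$ and $\phi\in\Lambda$. By the maximal Azuma--Hoeffding inequality and Lemma~\ref{lem:noise}(a),
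\[
\PP\Big(\max_{n\in I_j}\Big|\sum_{k=N}^{n-1}c^\eta_{k,n_j}\phi(\tilde D_{k+1})\Big|>\sigma b_{n_j}\sqrt{2\zeta_j\alpha_{n_j}}\Big)\le2\exp(-\zeta_j).
\]
The sum of these probabilities over $j$, $\phi$ and $\eta$ is at most $\delta\sum_{j\ge0}(j+2)^{-2}<\delta$. For $n\in I_j$ we have $\zeta_j\le2\ell_n$, $b_{n_j}\le b_n$ and $\alpha_{n_j}\le\alpha_n$. So, with probability at least $1-\delta$,
\[
\|\tilde A^\eta_n\|\le4\exp(8)\,\sigma\sqrt{\alpha_n\ell_n}\,b_n\qquad\text{for all }n\ge N,\ \eta\in\{\alpha,\beta\}.
\]
Fix a path in this event, and suppose that $e_k\le\Gamma r_k$ for $N\le k<n$. By \eqref{close}, $A^\eta_k=\tilde A^\eta_k$ for $N\le k\le n$. Lemma~\ref{lem:noise}(b) then gives $\varepsilon_k\le\omega_kb_k\le r_k$ for these $k$. Lemma~\ref{lem:compare} completes the induction.

\emph{Part (c).} Since $t_n\to\infty$ and $s>\afrak/2$, the claim holds on the event in (b). Let $\delta\to0$.\qed

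\section{Proof for Theorem \ref{thm:criterion}}\label{app:criterion}
Here $\afrak<1$. Put $R_n=\alpha_n^{(1+\rho)/2}$. The conditions on $\rho$ give $\alpha_n+\sqrt{\beta_n}=\OO(R_n)$. We apply Lemma~\ref{lem:noise} with $s=\afrak(1+\rho)/2$, for which $R_n$ is an envelope, and with $N$ equal to the corresponding $N_0$. By Theorem~\ref{thm:main}(a), $b$ can be taken constant. For $\eta=\beta$, we take $q$ to be a multiple of $R$. Thus, for every admissible noise and every finite $p$,
\begin{equation}\label{basic}
\|e_n\|_{L^p}=\OO(\sqrt{\alpha_n}),\qquad\|B^\alpha_n\|_{L^p}+\|B^\beta_n\|_{L^p}+\|U^\beta_n\|_{L^p}=\OO(R_n).
\end{equation}
We also use the following fact, which is immediate by induction. If $\eta_n\to0$, $c>c'$, and a non-negative sequence $d_n$ satisfies
\begin{equation}\label{chung}
d_{n+1}\le(1-c\eta_n)d_n+C\eta_nR_n\quad\text{and}\quad R_{n+1}\ge(1-c'\eta_n)R_n\qquad\text{for large }n,
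\end{equation}
then $d_n=\OO(R_n)$.

\subsection{Proof that (i) implies (ii)}
The cancellation used here goes back to \cite{Polyak,Konda}; see also \cite{Mokkadem,Sarkar}. Choose $\mu_1>\mu$ with $(1-\mu_1)\beta_0>s$. Then
\[
\|h_S(w)\|\le\mu_1\|y\|+C\|w\|^{1+\rho}\qquad\text{for all }w.
\]
Near $0$ this is (i). Away from $0$ it holds because $h_S$ is Lipschitz and $h_S(0)=0$.

Let $\gamma_n=\beta_n/\alpha_n$, $\bar U_n=S[U^\beta_n]_x+[U^\beta_n]_y$ and $z_n=y_n+\gamma_nSx_n-\bar U_n$. Adding $\gamma_nS$ times the fast recursion to the slow one gives
\[
z_{n+1}=(1-\beta_n)z_n+\beta_n\big(h_S(w_n)+z_n-y_n+4\bar U_n\big)+(\gamma_{n+1}-\gamma_n)Sx_{n+1}.
\]
We have $\gamma_n\sqrt{\alpha_n}=\sqrt{\gamma_n\beta_n}=\OO(R_n)$ and $\gamma_n-\gamma_{n+1}=\OO(\beta_n\gamma_n)$. By \eqref{basic}, each of $\bar U_n$, $z_n-y_n$ and $e_n^{1+\rho}$ is $\OO(R_n)$ in $L^2$, and the last term above is $\OO(\beta_nR_n)$ in $L^2$. For large $n$, therefore,
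\[
\|z_{n+1}\|_{L^2}\le(1-(1-\mu_1)\beta_n)\|z_n\|_{L^2}+C\beta_nR_n .
\]
Now \eqref{chung} with $c'=s/\beta_0$ gives $\|z_n\|_{L^2}=\OO(R_n)$. Hence $\|y_n\|_{L^2}=\OO(R_n)$.\qed

\subsection{Proof for Lemma \ref{lem:dual}}
We have $\|\barf(x,0)\|\le\lambda\|x\|$, so $\|\Phi(x)\|\le2\|x\|$. For every $d_2\times d_1$ matrix $S$,
\begin{equation}\label{coercive}
\max_{a\in r\Pcal}\|S\Phi(a)\|\ge\max_{a\in r\Pcal}\|Sa\|-\lambda r\|S\|\ge(1-\epsilon-\lambda)r\|S\|=\epsilon r\|S\|.
\end{equation}
Let $\Vcal$ be the supremum of the norms of the values of all test chains of radius $r$. It suffices to show that test chains exist and that $\Omega(r)\le C\Vcal$. In this proof, $C$ depends only on $\epsilon$, $\Pcal$ and the norm on $\RR^{d_1}$.

\emph{Step 1: a base chain.} Fix $\|x\|\le r$, and let $a_1,\dots,a_m$ be the corresponding points. They sum to zero. Since $\lambda\le(1-\epsilon)^2$, the point $\barf(a_i,0)/(1-\epsilon)$ lies in the convex hull of $r\Pcal$. It is thus the barycenter of a probability vector on the $a_j$. Let row $i$ of $Q$ be $1-\epsilon$ times this vector plus $\epsilon$ times the uniform vector. This defines a test chain with all entries at least $\epsilon/m$.

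Let $v$ be its value. Let $u_1,\dots,u_m\in\RR^{d_2}$ solve its Poisson equation
\begin{equation}\label{testpoisson}
G(a_i)-v=u_i-\sum_jQ_{ij}u_j .
\end{equation}

\emph{Step 2: $u$ is nearly affine.} Let $\psi\in\RR^m$ satisfy $\sum_j\psi_j=0$ and $\sum_j\psi_ja_j=0$. If $\|\psi\|_\infty\le\epsilon/(2m)$, then adding $\psi$ to every row of $Q$ gives another test chain $Q'$. Let $\nu'$ be its stationary law and $v'$ its value. Averaging \eqref{testpoisson} against $\nu'$, as in the perturbation formula of \cite{Schweitzer}, gives
\[
v'-v=\sum_{i,j}\nu'_i(Q'_{ij}-Q_{ij})u_j=\sum_j\psi_ju_j .
\]
The left side has norm at most $2\Vcal$. By scaling, every $\psi$ with $\sum_j\psi_j=0$ and $\sum_j\psi_ja_j=0$ satisfies
\begin{equation}\label{relation}
\Big\|\sum_j\psi_ju_j\Big\|\le\frac{4m}{\epsilon}\|\psi\|_\infty\Vcal .
\end{equation}
Fix $d_1+1$ affinely independent points of $\Pcal$, and let $I$ index their multiples by $r$. Choose a matrix $S_x$ and a vector $c$ with $u_j=S_xa_j+c$ for $j\in I$. Each $a_i$ is an affine combination of $(a_j)_{j\in I}$ with coefficients bounded by $C$. Applying \eqref{relation} to this affine relation gives $\|u_i-S_xa_i-c\|\le C\Vcal$ for all $i$. Substituting in \eqref{testpoisson} and using $\sum_jQ_{ij}a_j-a_i=\Phi(a_i)$, we obtain
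\begin{equation}\label{onpoints}
\|G(a_i)+S_x\Phi(a_i)\|\le C\Vcal\qquad(1\le i\le m).
\end{equation}

\emph{Step 3: one matrix for all $x$.} Let $S_0$ be the matrix obtained for $x=0$. Both $S_x$ and $S_0$ satisfy \eqref{onpoints} on $r\Pcal$, so \eqref{coercive} gives $\|S_x-S_0\|\le C\Vcal/r$. Since $x$ is one of the points in \eqref{onpoints} and $\|\Phi(x)\|\le2r$, we get $\|G(x)+S_0\Phi(x)\|\le C\Vcal$. This holds for all $\|x\|\le r$, so $\Omega(r)\le C\Vcal$.\qed

\subsection{Proof for Lemma \ref{lem:simulate}}
Fix $\tau>0$ with $(2+4/\epsilon)\tau^2\le c_*/4$. Let $T$ run over the powers of $4$ that are at least a large $T_0$. For each such $T$, put
\[
r_T=\sqrt{\alpha_T},\qquad J=\lceil\tau/r_T\rceil .
\]
By Lemma~\ref{lem:dual}, choose a test chain $(a,Q)$ of radius $r_T$, with stationary law $\nu$, whose value $v$ satisfies $\|v\|\ge c_*\Omega(r_T)$. The noise is active for $T\le n<2T$. At all other times, $\widetilde M_{n+1}=0$.

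\emph{Step 1: the noise.} For a probability vector $\theta\in\RR^m$, let $X(\theta)=\sum_j\theta_ja_j$. Choose a probability vector $k(\theta)$ with $X(k(\theta))=\barf(X(\theta),0)$, which is possible because $\lambda\le1-\epsilon$. When $\theta$ is the $i$th vertex of the simplex, take $k(\theta)$ to be row $i$ of $Q$.

Suppose that $\|\tilde x_T\|\le(1-\epsilon)r_T$, and choose $\theta_T$ with $X(\theta_T)=\tilde x_T$. For $T\le n<2T$, obtain $\theta_{n+1}$ from $\theta_n$ by three moves, each time with fresh randomness. The moves are modeled on mutation and resampling in a Moran population of size $J$ \cite{Moran}.
\begin{enumerate}
\item \emph{Drift.} Set $\theta'=(1-\alpha_n)\theta_n+\alpha_nk(\theta_n)$.
\item \emph{Round.} Let $F_j=J(\theta'_1+\dots+\theta'_j)$, with $F_0=0$, and let $W$ be uniform on $[0,1)$. Set $\theta''_j=(\lfloor F_j+W\rfloor-\lfloor F_{j-1}+W\rfloor)/J$. Then $\theta''$ is a probability vector with entries in $J^{-1}\mathbb Z$. Its conditional mean is $\theta'$, and $\|\theta''-\theta'\|_\infty\le1/J$.
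\item \emph{Resample.} If $\theta''$ is a vertex, set $\theta_{n+1}=\theta''$. Otherwise, obtain $\theta_{n+1}$ by moving mass $1/J$ between the first two non-zero coordinates of $\theta''$, in a direction chosen by a fair coin.
\end{enumerate}
Each $\theta_n$ takes finitely many values, so measurability is automatic. Define $\widetilde M_{n+1}=(X(\theta_{n+1})-X(\theta'))/\alpha_n$. This is a martingale difference, and $\tilde x_n=X(\theta_n)$ solves \eqref{xtilde} for $T\le n\le2T$. Since $\alpha_n\ge\alpha_T/2$,
\[
\|\widetilde M_{n+1}\|\le\frac{(m+2)r_T}{J\alpha_n}\le\frac{2(m+2)}{\tau}.
\]

It remains to justify the supposition on $\tilde x_T$. The first window starts from $0$. After each window, the noiseless steps give
\[
\|\tilde x_{4T}\|\le r_T\exp\big(-(1-\lambda)(t_{4T}-t_{2T})\big)\le(1-\epsilon)r_{4T}
\]
when $T_0$ is large, because $t_{4T}-t_{2T}\to\infty$ and $r_{4T}\ge r_T/2$.

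\emph{Step 2: $\theta_n$ is usually a vertex.} Let $\chi_n$ be the probability that $\theta_n$ is not a vertex. The drift lowers $\|\theta\|_2^2$ by at most $2\alpha_n$. Rounding does not lower its mean. Resampling raises its mean by $2/J^2$ whenever $\theta''$ is not a vertex, and this event has probability at least $\chi_{n+1}$. Therefore
\[
\EE\|\theta_{n+1}\|_2^2\ge\EE\|\theta_n\|_2^2-2\alpha_n+2\chi_{n+1}/J^2 .
\]
Sum over the window and use $0\le\|\theta\|_2^2\le1$. Since $T\alpha_T\to\infty$,
\[
\bar\chi:=\frac1T\sum_{n=T}^{2T-1}\chi_n\le J^2\alpha_T+\frac{1+J^2}{T}=\tau^2+o(1).
\]

\emph{Step 3: the average of $\theta_n$ is close to $\nu$.} For any vectors $d_n$ and $\eta\in\{\alpha,\beta\}$, summation by parts gives
\begin{equation}\label{abel}
\Big\|\frac1T\sum_{n=T}^{2T-1}\frac{d_{n+1}-d_n}{\eta_n}\Big\|\le\frac{2}{T\eta_{2T}}\max_{T\le n\le2T}\|d_n\|.
\end{equation}
Taking $d_n=\EE\theta_n$ and $\eta=\alpha$ shows that $\|\langle k(\theta)-\theta\rangle_T\|_1=o(1)$. At the vertices, $k(\theta)=\theta Q$. Hence the probability vector $\bar\theta=\langle\theta\rangle_T$ satisfies $\|\bar\theta-\bar\theta Q\|_1\le2\bar\chi+o(1)$.

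The entries of $Q$ are at least $\epsilon/(2m)$, so $Q$ contracts the $\ell_1$ distance between probability vectors by the factor $1-\epsilon/2$. It follows that
\[
\|\bar\theta-\nu\|_1\le\frac2\epsilon\|\bar\theta-\bar\theta Q\|_1\le\frac{4\tau^2}{\epsilon}+o(1).
\]

\emph{Step 4: recovering the value.} By \eqref{coercive}, the infimum defining $\Omega(r_T)$ is attained at some matrix $S^T$. Since $\|G(x)\|\le L\|x\|$, we have $\Omega(r_T)\le Lr_T$, and \eqref{coercive} gives $\|S^T\|\le2L/\epsilon$. (In this appendix the superscript $T$ is an index, not a transpose.)

Let $h=G+S^T\Phi$. Its norm is at most $\Omega(r_T)$ on the ball of radius $r_T$, and $v=\sum_i\nu_ih(a_i)$. At the vertices, $h(X(\theta))=\sum_i\theta_ih(a_i)$. For large $T$, Steps 2 and 3 therefore give
\[
\|v-\langle h(\tilde x)\rangle_T\|\le\big(\|\nu-\bar\theta\|_1+2\bar\chi\big)\Omega(r_T)\le\frac{c_*}{2}\Omega(r_T).
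\]
Thus $\|\langle h(\tilde x)\rangle_T\|\ge(c_*/2)\Omega(r_T)$. Finally, \eqref{abel} with $d_n=\EE\tilde x_n$ gives
\[
\|\langle\Phi(\tilde x)\rangle_T\|\le\frac{2r_T}{T\alpha_{2T}}=\OO(T^{-1/2}).
\]
Since $S^T$ is bounded, $\langle h(\tilde x)\rangle_T=\langle G(\tilde x)\rangle_T+\OO(T^{-1/2})$, and the lemma follows.\qed

\subsection{Proof that (ii) implies (iii)}
Carry out the construction of Lemma~\ref{lem:simulate} independently of $\{Z_n\}$, and let $\{\FF_n\}$ be the joint filtration. Run \eqref{iter} with
\[
(M_{n+1},M'_{n+1})=(\widetilde M_{n+1},0)-V(w_n,Z_{n+1})+PV(w_n,Z_n).
\]
This noise is admissible, because $\widetilde M$ is bounded and $V$ grows at most linearly. By \eqref{D}, $D_{n+1}=(\widetilde M_{n+1},0)$. By (ii), $\EE\|y_n\|=\OO(R_n)$.

For $n\ge N$, let $x'_n=x_n-[B^\alpha_n]_x$ and $y'_n=y_n-[B^\beta_n]_y$. Then
\begin{align}
x'_{n+1}&=x'_n+\alpha_n\big(\barf(w_n)-x'_n+3[B^\alpha_n]_x+\widetilde M_{n+1}\big),\label{xprime}\\
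y'_{n+1}&=y'_n+\beta_n\big(\barg(w_n)-y_n+4[B^\beta_n]_y\big).\label{yprime}
\end{align}
By \eqref{basic}, $\EE\|\barf(w_n)-\barf(x'_n,0)\|=\OO(R_n)$. Subtracting \eqref{xtilde} from \eqref{xprime} gives, for large $n$,
\[
\EE\|x'_{n+1}-\tilde x_{n+1}\|\le(1-(1-\lambda)\alpha_n)\,\EE\|x'_n-\tilde x_n\|+C\alpha_nR_n .
\]
Since $R_{n+1}/R_n=1-o(\alpha_n)$, \eqref{chung} applies. With \eqref{basic}, it yields $\EE\|x_n-\tilde x_n\|=\OO(R_n)$. Taking expectations in \eqref{yprime} now gives
\[
\EE G(\tilde x_n)=\frac{\EE y'_{n+1}-\EE y'_n}{\beta_n}+\OO(R_n).
\]
We have $\EE\|y'_n\|=\OO(R_n)$, and $T\beta_{2T}$ is bounded below. So \eqref{abel} gives $\langle G(\tilde x)\rangle_T=\OO(R_T)$. Since also $T^{-1/2}=\OO(R_T)$, Lemma~\ref{lem:simulate} shows that
\[
\Omega(r_T)=\OO(R_T)=\OO(r_T^{1+\rho})
\]
along the powers of $4$.

It remains to pass from the minimizers $S^T$ to a single matrix. By \eqref{coercive} at radius $r_{4T}$,
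\[
\|S^T-S^{4T}\|\le\frac{\Omega(r_T)+\Omega(r_{4T})}{\epsilon\,r_{4T}}=\OO(r_T^\rho).
\]
The radii decay geometrically and $\rho>0$. Hence $S^T$ converges to a matrix $S$, and $\|S-S^T\|=\OO(r_T^\rho)$. For $r_{4T}<\|x\|\le r_T$,
\[
\|h_S(x,0)\|\le\Omega(r_T)+2r_T\|S-S^T\|=\OO(\|x\|^{1+\rho}).
\]
This is (iii).\qed

\subsection{Proof of the Two Remaining Claims}
For every $S$, we have $h_S(x^*(y),y)=\barg(x^*(y),y)$, which has norm at most $\mu\|y\|$. Also $\|x^*(y)\|\le L_1\|y\|$.

Suppose that the maps are weakly coupled and that (iii) holds. Definition~\ref{def:weak} gives $h_S(x,y)=h_S(x,0)+h_S(0,y)+o(\|y\|)$ as $w\to0$. Subtracting the same identity at $(x^*(y),y)$ gives
\[
h_S(x,y)=\barg(x^*(y),y)+h_S(x,0)-h_S(x^*(y),0)+o(\|y\|).
\]
By (iii), the two middle terms are $\OO(\|w\|^{1+\rho})$. This proves (i).

Suppose instead that $\barf=F_1x+F_2y+\OO(\|w\|^{1+\rho})$ and $\barg=G_1x+G_2y+\OO(\|w\|^{1+\rho})$ for matrices $F_1,F_2,G_1,G_2$. Assumption~\ref{as:f} forces $\|F_1\|\le\lambda$, so we may take $S=G_1(I-F_1)^{-1}$. The linear part of $h_S$ then does not involve $x$. Hence $h_S(x,y)=h_S(x^*(y),y)+\OO(\|w\|^{1+\rho})$, which proves (i).\qed

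\section{Proofs for Proposition \ref{prop:lower} and Corollary \ref{cor:polyak}}\label{app:lower}

\subsection{Proof for Proposition \ref{prop:lower}}
Here $y^*=0$. Suppose that $\EE y_n^2=\OO(1/n)$. Fix $n_0\ge1$ such that $\alpha_n\le1$ and $\beta_n\le1/2$ for $n\ge n_0$. Let $s_N=\sum_{n=n_0}^N\beta_n$.

The sign $M'_{n_0+1}$ enters $y_{N+1}$ with coefficient at least $\beta_{n_0}\exp(-2s_N)$, and it is independent of the other terms. So $\exp(-4s_N)=\OO(1/N)$, that is,
\begin{equation}\label{slog}
s_N\ge\tfrac14\log N-C .
\end{equation}
Let $m_n=\EE y_n=\OO(n^{-1/2})$. Multiply the identity $\beta_n\EE|x_n|=m_{n+1}-m_n+\beta_nm_n$ by $\sqrt n$ and sum by parts. This gives
\[
\sum_{n=n_0}^N\beta_n\sqrt n\,\EE|x_n|=\OO(\log N+s_N)=\OO(s_N).
\]
Let $\mathcal G=\{n\ge n_0:\sqrt n\,\EE|x_n|\le A\}$. By Markov's inequality, for a large enough constant $A$,
\begin{equation}\label{half}
\sum_{n\in\mathcal G,\ n\le N}\beta_n\ge s_N/2\qquad\text{for all large }N.
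\end{equation}

Now let $n_0\le k<n$ with $\sum_{j=k}^{n-1}\alpha_j\ge1$. The coefficients of $M_{k+1},\dots,M_n$ in $x_n$ add up to $1-\prod_{j=k}^{n-1}(1-\alpha_j)\ge1/2$. By Cauchy--Schwarz, $\EE x_n^2\ge1/(4(n-k))$. A weighted sum of independent signs satisfies $\EE x_n^4\le3(\EE x_n^2)^2$, and hence $(\EE|x_n|)^2\ge\EE x_n^2/3$. If $n\in\mathcal G$, it follows that $n-k\ge n/(12A^2)$.

Split $[T,2T)$ into $\lceil12A^2\rceil$ half-open intervals of equal length. Let $k\le n$ be the first and last elements of $\mathcal G$ in one of them. Then $n-k<n/(12A^2)$, so $\sum_{j=k}^{n}\alpha_j\le2$. Thus $\sum_{n\in\mathcal G\cap[T,2T)}\alpha_n$ is bounded uniformly in $T$.

Since $\beta_n/\alpha_n\to0$, the corresponding sum of $\beta_n$ tends to zero. Adding over dyadic $T$ gives $\sum_{n\in\mathcal G,\,n\le N}\beta_n=o(\log N)$. This contradicts \eqref{slog} and \eqref{half}.\qed

\subsection{Proof for Corollary \ref{cor:polyak}}
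Take $g(x,y,i)=x$ and $\beta_0=1$. Then $\mu=0$, $y^*=x^*$, and the maps are weakly coupled. For $n\ge1$,
\[
y_n=\bar x_n+\frac1n\sum_{k=1}^nM'_k .
\]
By Theorem~\ref{thm:main}(a) and orthogonality, the last term has mean square $\OO(1/n)$. So $y_n$ has the rate $\OO(1/n)$ exactly when $\bar x_n$ does. Moreover, $[V]_y=0$ and $V$ does not depend on $y$. The noise constructed in Appendix~\ref{app:criterion} therefore has $M'_n=0$ and $\|M_{n+1}\|\le C(1+\|x_n\|)$, so it is admissible for the fast recursion alone.

By Corollary~\ref{cor:iff}, the rate holds for every admissible noise if and only if, for some square matrix $S$,
\[
x+S(\barf(x)-x)=\OO(\|x\|^{1/\afrak})\qquad\text{as }x\to0 .
\]
Such an $S$ is invertible. Indeed, a linear functional $\phi$ with $\phi\circ S=0$ satisfies $\phi(x)=o(\|x\|)$ and so vanishes. The stated expansion then holds with $A=I-S^{-1}$. Conversely, the expansion forces $\|A\|\le\lambda$, and $S=(I-A)^{-1}$ satisfies the display.\qed

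\end{document}
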